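# Control sequences for the multiple-sets split equality problem: an exact criterion for weak convergence, and a weakly divergent product of four projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Wu, Chen and Shi for the multiple-sets split equality problem (MSSEP) visits $N$ pairs of quasi-nonexpansive multi-valued mappings in cyclic order. We determine all orders that can replace the cyclic one. We consider consistent problems in Hilbert spaces, with mappings that are demi-closed at the origin and single-valued at their fixed points. An order guarantees weak convergence to a solution of every such problem if and only if it uses each index infinitely often and contains no *relay*, a combinatorial pattern defined below. We also construct four closed convex cones in $\ell_2$ and an infinite product of the projections onto them that does not converge weakly. Thus the Amemiya–Ando theorem does not extend from subspaces to convex sets. The number four is the smallest possible.

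**Keywords:** split equality problem; control sequence; quasi-nonexpansive mapping; unrestricted products of projections; weak convergence

## 1 Introduction and preliminaries

All Hilbert spaces below are real. We write $\rightharpoonup$ for weak convergence, $P_C$ for the projection onto a closed convex set $C$, and $[N]=\{1,\dots,N\}$. The family $CB(H)$ of nonempty closed bounded subsets of $H$ carries the Hausdorff metric $\tilde H$. For $R:H\to CB(H)$ put $\operatorname{Fix}(R)=\{p:p\in Rp\}$.

**Definition 1.1** We call $R:H\to CB(H)$ *admissible* if

(i) $R$ is quasi-nonexpansive: $\operatorname{Fix}(R)\neq\emptyset$, and $\tilde H(Rx,Rp)\le\|x-p\|$ for $x\in H$, $p\in\operatorname{Fix}(R)$;

(ii) $Rp=\{p\}$ for $p\in \operatorname{Fix}(R)$;

(iii) $R$ is demi-closed at the origin: $x_n\rightharpoonup x$ and $d(x_n,Rx_n)\to0$ imply $x\in Rx$.

In this case $\operatorname{Fix}(R)$ is closed, and $\|v-p\|\le\|x-p\|$ for $v\in Rx$, $p\in\operatorname{Fix}(R)$.

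Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. For $j\in[N]$, let $R_1^j$ and $R_2^j$ be admissible mappings on $H_1$ and $H_2$. On $H=H_1\times H_2$ put
$$G(x,y)=Ax-By,\qquad R^j=R^j_1\times R^j_2,\qquad F_j=\operatorname{Fix}(R^j)\cap\ker G .$$
The MSSEP is to find
$$w\in\Gamma:=F_1\cap\dots\cap F_N. \tag{1.1}$$
It is *consistent* if $\Gamma\ne\emptyset$.

Building on Moudafi's split equality problem [2], Wu, Chen and Shi [1] introduced (1.1) and gave a weakly convergent algorithm that uses $R^1,\dots,R^N$ cyclically. Conditions (ii) and (iii) do not appear in the statement of their Theorem 3.4, but its proof uses both. The cyclic order enters at one point: it shows that a weak cluster point belongs to all the sets $F_j$ simultaneously.

How much freedom the order allows is an old question. Orders with bounded gaps between uses of each index are covered by the general theory of quasi-nonexpansive iterations [3, 4]. For firmly nonexpansive mappings and cycles of slowly growing length, Tseng [5] obtained a weak cluster point in the common fixed point set.

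For projections onto finitely many closed subspaces, Amemiya and Ando [6] proved weak convergence under an arbitrary order. Dye and Reich [7] proved this for three closed convex sets with a common point. The general convex case is discussed in [8] and recorded as open by Borodin and Kopecká [9]. The counterexamples of Hundal [10], Paszkiewicz [11], and Kopecká and Müller [12] concern norm convergence, and their sequences do converge weakly.

Our first aim is a necessary and sufficient condition on the order for the mappings of Definition 1.1.

**Definition 1.2** A *control* is a sequence $i(0),i(1),\dots$ in $[N]$. It is *repetitive* if it takes every value in $[N]$ infinitely often.

Let $j_1,j_2,\dots$ be a sequence in $[N]$ that takes each of its values infinitely often, and let $M$ be its set of values. It is a *relay* of the control if, for every $K$, there are consecutive intervals of integers $W_1,\dots,W_K$ such that

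(a) the control uses $j_k$ at least $K$ times in $W_k$, for $k\le K$;

(b) some index in $M$ is not used in $W_k\cup W_{k+1}$, for $k<K$.

Here "consecutive" means that each interval begins immediately after the preceding one ends.

For example, if the control contains the word $(1^K2^K3^K)^K$ for every $K$, then $1,2,3,1,2,3,\dots$ is a relay. Every relay has $|M|\ge3$, since otherwise (a) and (b) conflict.

We show that the algorithm of [1] converges weakly to a solution of every consistent MSSEP exactly when its control is repetitive and has no relay (Theorems 2.3 and 3.4). The criterion admits nested loops of arbitrary lengths. For $N\ge3$ it excludes some controls whose gaps grow as slowly as we please.

Our second aim is to answer the question about projections. Theorem 4.2 gives a weakly divergent product of projections onto four convex cones. That theorem concerns one specially constructed control. We do not claim that the relay criterion is necessary within the smaller classes of projections or nonexpansive mappings.

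Both constructions use a slowly moving weakly null sequence, an idea familiar from [10].

**Lemma 1.3** *There are unit vectors $g_s\rightharpoonup0$ in $L^2(\mathbb R)$ with $g_{s+1}\neq g_s$ and $\sum_s\|g_{s+1}-g_s\|^2<\infty$. There are also vectors $p_s\rightharpoonup0$, $s\geq1$, with $\langle p_s,p_t\rangle>0$ for all $s,t$ and*
$$\langle p_{s+1}-p_s,p_t\rangle\ge (s+1)^{-2}\langle p_1,p_t\rangle\qquad(t\ge s). \tag{1.2}$$

*Proof* Put $\tau_s=\sum_{k\le s}1/k$ and $g_s(\zeta)=(4/\pi)^{1/4}e^{-2(\zeta-\tau_s)^2}$. Then $\langle g_s,g_t\rangle=e^{-(\tau_s-\tau_t)^2}$, which gives the first assertion. Let $p_s=\exp(2\sum_{k\le s}k^{-2})g_s$. For $t\ge s$ and $h=1/(s+1)$,
$$\frac{\langle p_{s+1},p_t\rangle}{\langle p_s,p_t\rangle}=\exp\big(2h^2+h(2\tau_t-\tau_s-\tau_{s+1})\big)\ge1+h^2 .$$
In particular $\langle p_s,p_t\rangle\ge\langle p_1,p_t\rangle$, and (1.2) follows. □

## 2 Iterative algorithm for MSSEP without a relay

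In this section we prove convergence under a repetitive control with no relay. The following scheme is Algorithm 3.1 of [1] with a general control.

**Algorithm 2.1** Let $\gamma>0$ satisfy $\gamma\|G\|^2<2$, and let $\alpha_n\in(0,1)$ satisfy $0<\liminf\alpha_n\le\limsup\alpha_n<1$. Starting from any $w_0\in H$, put
$$u_n=(I-\gamma G^*G)w_n,\qquad w_{n+1}=\alpha_nu_n+(1-\alpha_n)v_n,\qquad v_n\in R^{i(n)}u_n .$$

The first lemma is the Fejér estimate of [1], applied to each $F_j$ separately.

**Lemma 2.2** *If $\Gamma\neq\emptyset$, then for any control:*

(a) *$\|w_{n+1}-z\|\le\|w_n-z\|$ for $z\in F_{i(n)}$;*

(b) *$\|w_{n+1}-w_n\|\to0$;*

(c) *if $n_k\to\infty$, $i(n_k)=j$ and $w_{n_k}\rightharpoonup w$, then $w\in F_j$.*

*Proof* For $z\in F_{i(n)}$ we have $Gz=0$ and $\|v_n-z\|\le\|u_n-z\|$. Expanding squares gives
$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-\alpha_n(1-\alpha_n)\|u_n-v_n\|^2-\gamma(2-\gamma\|G\|^2)\|Gw_n\|^2 .$$
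This proves (a). Taking $z\in\Gamma$ shows that $u_n-v_n\to0$ and $Gw_n\to0$. Hence $u_n-w_n\to0$, and (b) follows. Demi-closedness then gives (c). □

**Theorem 2.3** *If $\Gamma\ne\emptyset$ and the control is repetitive and has no relay, then every sequence generated by Algorithm 2.1 converges weakly to a point of $\Gamma$.*

*Proof* We use only Lemma 2.2 and the closedness of the $F_j$. After a translation we may therefore assume $0\in\Gamma$. Then $\|w_n\|$ converges. Put $r=\sup_n\|w_n\|$ and $F_J=\bigcap_{j\in J}F_j$, with $F_\emptyset=H$.

*Step 1: weak limits along the control.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *time* is a sequence $t=(t_\nu)$ of nonnegative integers tending to infinity along $\mathcal U$. Operations on times are performed coordinatewise. A relation such as $s\le t$ or $i(t)=j$ means that it holds for a set of $\nu$ belonging to $\mathcal U$. Thus any two times are comparable.

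Let $\omega(t)$ be the weak limit of $w_{t_\nu}$ along $\mathcal U$. The sequence $\{w_n\}$ lies in a ball of a separable subspace, where the weak topology is metrizable. Hence $\omega(t)$ is a weak cluster point of $\{w_n\}$, and Lemma 2.2(c) gives
$$\omega(t)\in F_{i(t)}. \tag{2.1}$$

For $s\le t$, call $j$ *heavy* in $[s,t)$ if the number of its uses in $[s_\nu,t_\nu)$ tends to infinity along $\mathcal U$. Let $\operatorname{hv}(s,t)$ be the set of heavy indices. The other indices are used a bounded number of times.

Suppose $\operatorname{hv}(s,t)\subseteq J$ and $z\in F_J$. Lemma 2.2(a),(b) gives $\|w_{t_\nu}-z\|\le\|w_{s_\nu}-z\|+o(1)$ along $\mathcal U$. Since $\|w_n\|$ converges, it follows that
$$\langle\omega(t)-\omega(s),z\rangle\ge0 .$$
An inequality of this kind between weak cluster points is also the basis of [9]. Approximating $\omega(s)$ by $z\in F_J$, we obtain
$$\|\omega(t)-\omega(s)\|^2\le\|\omega(t)\|^2-\|\omega(s)\|^2+4r\,d(\omega(s),F_J). \tag{2.2}$$
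If $\operatorname{hv}(s,t)=\emptyset$, then $t-s$ is bounded and $\omega(s)=\omega(t)$.

For $J\neq\emptyset$ define the *$J$-cuts* of $s$ as follows. Put $s^0=s$, and let $s^{k+1}\ge s^k$ be least such that every index of $J$ is used in $[s^k,s^{k+1}]$. The cuts exist because the control is repetitive. By minimality, some index of $J$ is not used in $[s^k,s^{k+1})$.

*Step 2: an induction.* We prove by induction on $|J|$ that, whenever $s\le t$ and $\operatorname{hv}(s,t)\subseteq J$:

(A) $\|\omega(s)\|\le\|\omega(t)\|$;

(B) if $J\ne\emptyset$ and all $J$-cuts of $s$ are at most $t$, then $\inf_{s\le\tau\le t}d(\omega(\tau),F_J)=0$.

The case $J=\emptyset$ is clear. Let $J\ne\emptyset$, and let $s^k$ be the $J$-cuts of $s$. By (A) for smaller sets, $\|\omega(\cdot)\|$ is nondecreasing on each $[s^k,s^{k+1}]\cap[s,t]$. If some $s^k>t$, this proves (A), and (B) is vacuous.

Assume that all $s^k\le t$, and let $\mathcal T=\bigcup_k[s,s^k]$, a set of times. The function $\|\omega(\cdot)\|$ is nondecreasing on $\mathcal T$. It suffices to show
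$$\inf_{\tau\in\mathcal T}d(\omega(\tau),F_J)=0. \tag{2.3}$$
Indeed, this gives (B), and (2.2) applied to $\tau\le t$ then gives (A).

Let $M\subseteq J$ consist of the indices that are heavy in infinitely many intervals $[s^k,s^{k+1})$. Choose $k_0$ with $\operatorname{hv}(s^k,s^{k+1})\subseteq M$ for $k\ge k_0$.

*Case 1: $\inf\{d(\omega(\tau),F_M):\tau\in\mathcal T,\ \tau\ge s^k\}=0$ for every $k$.* Given $\varepsilon>0$, choose $\tau\ge s^{k_0}$ in $\mathcal T$ with
$$d(\omega(\tau),F_M)<\varepsilon,\qquad \|\omega(\tau)\|^2>\sup_{\mathcal T}\|\omega\|^2-\varepsilon .$$
By (2.2), $\|\omega(\tau')-\omega(\tau)\|^2\le(1+4r)\varepsilon$ for all $\tau'\ge\tau$ in $\mathcal T$. So the net $(\omega(\tau))_{\tau\in\mathcal T}$ converges in norm. Every $j\in J$ is used in every $[s^k,s^{k+1}]$, so the limit belongs to $F_J$ by (2.1). This proves (2.3).

*Case 2: there are $k_1\ge k_0$ and $\varepsilon>0$ such that*
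$$d(\omega(\tau),F_M)\ge\varepsilon\qquad(\tau\in\mathcal T,\ \tau\ge s^{k_1}). \tag{2.4}$$
Then $M\ne\emptyset$. We construct a relay, which excludes this case.

Let $a^k$ be the $M$-cuts of $s^{k_1}$. Since $M\subseteq J$, we have $a^k\le s^{k_1+k}$. Moreover, the $a^k$ are cofinal in $\mathcal T$. This is immediate if $M=J$. If $M\ne J$ and all $a^k\le s^l$ for some $l$, then (B) for $M$ contradicts (2.4).

Consequently every $j\in M$ is heavy in infinitely many intervals $[a^k,a^{k+1})$, and no index outside $M$ is heavy in any of them.

For $k\geq1$, let $\ell^k$ be the least cardinality of a subinterval of $[a^{k-1},a^{k+1}]$ that uses all of $M$. Then $\ell^k$ tends to infinity along $\mathcal U$. Otherwise $\omega$ would be constant on such a subinterval, with value in $F_M$ by (2.1), contrary to (2.4).

Split $[a^k,a^{k+1})$, $k\ge1$, into three pieces: its first $\lfloor\ell^k/4\rfloor$ elements, its last $\lfloor\ell^{k+1}/4\rfloor$ elements, and the elements between them. Since
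$$a^{k+1}-a^k+1\ge\max(\ell^k,\ell^{k+1}),$$
the length of each piece tends to infinity along $\mathcal U$. List all the pieces in order as $W_1,W_2,\dots$.

The union of two adjacent pieces either lies in one interval $[a^k,a^{k+1})$, or is a subinterval of some $[a^{k-1},a^{k+1}]$ with fewer than $\ell^k$ elements. In both cases it misses an index of $M$.

Each piece has a heavy index, which belongs to $M$, and each $j\in M$ is heavy in infinitely many pieces. We can therefore choose $j_k$ heavy in $W_k$ so that every element of $M$ is chosen infinitely often. For fixed $K$, Definition 1.2 imposes finitely many conditions on $W_1,\dots,W_K$. Each holds on a set of coordinates in $\mathcal U$, so all hold at some coordinate. Thus $(j_k)$ is a relay. This contradiction completes the induction.

*Step 3: conclusion.* Given a time $s$, every weak cluster point is of the form $\omega(t)$ with $t\ge s$. By (A) with $J=[N]$, all weak cluster points have the same norm.

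If $s^k$ are the $[N]$-cuts of a time $s$, the time $(s^\nu_\nu)_\nu$ bounds all of them. So (B) gives, for each $\varepsilon>0$, a time $\tau$ with $d(\omega(\tau),\Gamma)<\varepsilon$. By (2.2), every weak cluster point lies within $2\sqrt{r\varepsilon}$ of $\omega(\tau)$. Hence there is only one weak cluster point, and it belongs to $\Gamma$. □

**Corollary 2.4** *Let $\Gamma\neq\emptyset$ and let the control be repetitive. Suppose there is $b$ such that, whenever $j\ge3$ and $j'<j$, an interval that does not use $j'$ uses $j$ at most $b$ times. Then Algorithm 2.1 converges weakly to a solution.*

*Proof* In a relay, $j=\max M\ge3$. An interval $W_k$ with $j_k=j$ and $k<K$ misses some $j'<j$. This is impossible for $K>b$. □

The corollary covers all repetitive controls for $N\le2$ and all controls with bounded gaps. It also covers nested loops, in which all lower indices are used between successive uses of a higher one, with no restriction on the lengths of the loops.

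## 3 Iterative algorithm for MSSEP with a relay

In this section we show that every relay leads to a divergent example. The main ingredient is a polygonal path that leaves the origin and returns to it weakly, although its edges satisfy many positivity constraints.

**Lemma 3.1** *Let $(j_k)_{k\ge1}$ and $(m_k)_{k\ge1}$ be sequences in a set $M\subseteq[N]$, and suppose $(j_k)$ takes every value in $M$ infinitely often. There are a separable Hilbert space $E$ and points $q_0=0,q_1,q_2,\dots$ in $E$, with $\|q_k\|\le\frac12$ and $q_k\rightharpoonup0$, such that the edges $d_k=q_k-q_{k-1}$ satisfy, for $k,l\geq1$,*
$$\langle d_k,q_l\rangle>0\quad\text{whenever } l\ge k\ \text{ or }\ m_l\ne j_k. \tag{3.1}$$
*In particular, $q_1\ne0$.*

*Proof* Let $E=L^2(\mathbb R)\oplus Y$ with $Y=\ell_2$, and take $p_s$ from Lemma 1.3. We proceed in stages. After stage $s$ we shall have points $q_0,\dots,q_K$ such that:

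1. $q_K=p_s$, and the $Y$-components of $q_1,\dots,q_{K-1}$ are linearly independent;
2. (3.1) holds for $k,l\le K$, and $\langle p_1,q_l\rangle>0$ for $1\le l\le K$;
3. $\langle d_k,p_t\rangle>0$ for $k\le K$ and $t\ge s$.

At stage 1 take $K=1$ and $q_1=p_1$. Suppose stage $s$ is complete.

By property 1, there are $y_l^*\in Y$ with $\langle y_l^*,q_{l'}\rangle=\delta_{ll'}$ for $1\le l,l'<K$. For $j\in M$ put
$$h_j=\frac{p_{s+1}-p_s}{|M|}+\Lambda\sum_{1\le l<K}\big(1-|M|\,\mathbf 1_{\{m_l=j\}}\big)y_l^* .$$
Then $\sum_{j\in M}h_j=p_{s+1}-p_s$. Fix $\Lambda$ so large that
$$\langle h_j,q_l\rangle>0\qquad(1\le l<K,\ m_l\ne j). \tag{3.2}$$

By property 3 and Lemma 1.3, each of the vectors $d_1,\dots,d_K$, $p_1$ and $h_j$ has positive inner product with every point of $[p_s,p_{s+1}]$. The same is true on the open $\rho$-neighbourhood $V$ of this segment, for some $0<\rho\le1/s$.

Take an integer $L>\sum_j\|h_j\|/\rho$. Choose $K'$ so that $(K,K']$ splits into $L$ consecutive intervals, on each of which $(j_k)$ takes every value in $M$. In each interval mark one occurrence of each value. Let $Z$ be the number of unmarked $k\in(K,K']$. For $\eta\ge0$ extend the path by the edges
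$$d_k=\begin{cases}\dfrac1L\Big(h_{j_k}-\dfrac{\eta Z}{|M|}p_1\Big),&k\text{ marked},\\[2mm] \eta p_1,&k\text{ unmarked}.\end{cases}$$
Their sum is $p_{s+1}-p_s$, so $q_{K'}=p_{s+1}$.

For $\eta=0$ the path meets the segment at the end of each of the $L$ intervals, and moves less than $\rho$ during each. Thus $q_K,\dots,q_{K'}\in V$. Together with (3.2), this shows that the old edges and the marked edges satisfy (3.1) for $l\le K'$.

These are finitely many open conditions, so they persist for small $\eta>0$. By (1.2), for small $\eta$ the marked edges also have positive inner product with all $p_t$, $t\ge s$. The unmarked edges have positive inner product with all $q_l$, $1\le l\le K'$, and all $p_t$. Fixing such an $\eta$ gives properties 2 and 3 at stage $s+1$.

Finally, add to $q_K,\dots,q_{K'-1}$ small nonzero vectors of $Y$ that are orthogonal to each other and to all points constructed so far. This gives property 1. If the added vectors are small enough, property 2 persists and these points remain in $V$. Property 3 is unaffected, because $p_t\perp Y$.

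Each point is changed only finitely often, so the resulting infinite sequence satisfies (3.1). The points made final at stage $s+1$ lie within $1/s$ of $[p_s,p_{s+1}]$. Hence $\{q_k\}$ is bounded and weakly null. Rescaling completes the proof. □

With these points define, for $j\in[N]$ and $h\in E$,
$$D_j=\overline{\operatorname{conv}}\big(\{0\}\cup\{q_l:l\geq 1,\ m_l\ne j\}\big),\qquad c_j(h)=\sup_{z\in D_j}\langle -h,z\rangle. \tag{3.3}$$
Each $c_j$ is sublinear, and $0\le c_j(h)\le\|h\|$.

**Lemma 3.2** *We have $c_{j_k}(d_k)=0$ for all $k$, and $\bigcap_jD_j=\{0\}$. For every $h\in E$ and $\varepsilon>0$ there is a decomposition $h=\sum_{j=1}^Nh_j$ with $\sum_jc_j(h_j)<\varepsilon$.*

*Proof* The first assertion follows from (3.1). If $z\in\bigcap_jD_j$, then $\langle q_k,z\rangle$ is nondecreasing in $k$, starts at $0$, and tends to $0$. Thus $z$ is orthogonal to all $q_k$. It also lies in their closed span, so $z=0$.

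The function $c(h)=\inf\{\sum_j c_j(h_j):\sum_j h_j=h\}$ is sublinear, and $0\le c\le\|\cdot\|$. If $c(h)>0$, the Hahn–Banach theorem gives $z$ with $\langle-\,\cdot\,,z\rangle\le c$ and $\langle-h,z\rangle>0$. Since $c\le c_j$, separation shows that $z\in D_j$ for every $j$. Hence $z=0$, a contradiction. □

We now traverse the path according to the given control.

**Lemma 3.3** *Suppose a repetitive control has a relay $(j_k)$, and let $0<\eta<1$. One can choose $(m_k)$ in Lemma 3.1, and a sequence $\{\xi_n\}$ in the unit ball of $E$, such that:*

(a) *$\sum_n\big(c_{i(n)}(\xi_{n+1}-\xi_n)+\|\xi_{n+1}-\xi_n\|^2\big)\le\eta$;*

(b) *every weak cluster point of the subsequence $(\xi_n)_{i(n)=j}$ belongs to $D_j$;*

(c) *$\xi_n=0$ infinitely often, and $\xi_n=q_1$ infinitely often.*

*Proof* Apply a diagonal argument to the missing indices in Definition 1.2(b). It gives a fixed sequence $(m_k)$ in $M$ with the following property. For all $K$ and $L$ there are consecutive intervals $W_1,\dots,W_{K+1}$ such that, for $k\le K$, the index $j_k$ is used at least $L$ times in $W_k$, and $m_k$ is not used in $W_k\cup W_{k+1}$.

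These intervals can be taken arbitrarily late. Indeed, by repetitiveness, intervals that start before a given step and miss an index have bounded length. By (3.3),
$$[q_{k-1},q_k]\subseteq D_j\quad\text{for every index } j\text{ used in }W_k,\quad k\le K. \tag{3.4}$$

We define $\xi_n$ in rounds $K=1,2,\dots$, each beginning and ending at $0$. For round $K$, use Lemma 3.2 to write $-q_K=\sum_jh_j$ with $\sum_jc_j(h_j)\le\eta2^{-K-1}$. Choose $L$ with
$$\frac1L\Big(\sum_{k\le K}\|d_k\|^2+\sum_j\|h_j\|^2+\sum_j\|h_j\|\Big)\le\eta2^{-K-1},$$
and choose intervals as above after the end of the preceding round.

At each of the first $L$ uses of $j_k$ in $W_k$, $k\le K$, add $d_k/L$ to the current point. At the end of $W_K$ the point is $q_K$. Next take $L$ further consecutive intervals, each using all indices. In each of them add $h_j/L$ at the first use of $j$, for every $j$. This returns the point to $0$. At all other steps put $\xi_{n+1}=\xi_n$.

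The round contributes at most $\eta2^{-K}$ to the sum in (a), and it visits $0$ and $q_1$. Up to the end of $W_K$ we have $\xi_n\in D_{i(n)}$, by (3.4) and $0\in\bigcap_j D_j$. During the return, $\xi_n$ lies within $2^{-K}$ of $[0,q_K]$. Thus $\|\xi_n\|\le1$. Since $q_K\rightharpoonup0$ and each $D_j$ is weakly closed, (b) follows. □

**Theorem 3.4** *Fix $\{\alpha_n\}$ as in Algorithm 2.1. For a control $i$, the following are equivalent.*

(i) *For every consistent MSSEP (1.1) with admissible mappings, every sequence generated by Algorithm 2.1 converges weakly to a solution.*

(ii) *The control is repetitive and has no relay.*

*If a repetitive control has a relay, there is a generated sequence with no weak limit for a problem with $H_1=H_2=H_3=\ell_2$, $A=B=I$, continuous single-valued admissible mappings, and a unique solution.*

*Proof* Theorem 2.3 shows that (ii) implies (i). For the converse we take $A=B=I$, $R_1^j=R_2^j=T_j$, and $w_0=(x_0,x_0)$. For any permitted $\gamma$, the algorithm then gives $w_n=(x_n,x_n)$ with
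$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{i(n)}x_n. \tag{3.5}$$
If some $j$ is used only finitely often, take $T_j=0$, all other mappings equal to $I$, and $x_0\ne0$. The sequence is eventually a nonzero constant, whereas $\Gamma=\{0\}$. It remains to treat a repetitive control with a relay.

*The sequence.* Let $\beta=\max\{1,\sup_n\alpha_n/(1-\alpha_n)\}$, and apply Lemma 3.3 with $\eta=1/(16\beta^2)$. Renumber a tail of the sequence in Lemma 1.3 so that $\sum_{n\geq0}\|g_{n+1}-g_n\|^2\le\eta$. Put
$$\kappa_n=c_{i(n)}(\xi_{n+1}-\xi_n),\qquad \varepsilon_n=\kappa_n+\|\xi_{n+1}-\xi_n\|^2+\|g_{n+1}-g_n\|^2>0 .$$
Then $\sum_n\varepsilon_n\le1/(8\beta^2)$. In $E\oplus L^2(\mathbb R)\cong\ell_2$ define
$$x_n=(\xi_n,\sigma_ng_n),\qquad \sigma_n=\Big(2+8\beta\sum_{m\ge n}\varepsilon_m-\|\xi_n\|^2\Big)^{1/2}\in[1,\sqrt3].$$
By Lemma 3.3(c), this sequence has no weak limit.

We have $\|x_n\|^2-\|x_{n+1}\|^2=8\beta\varepsilon_n$ and $|\sigma_{n+1}-\sigma_n|\le4\beta\varepsilon_n+\|\xi_{n+1}-\xi_n\|$. Since $32\beta^2\varepsilon_n^2\le4\varepsilon_n$,
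$$\begin{aligned}\|x_{n+1}-x_n\|^2&=\|\xi_{n+1}-\xi_n\|^2+(\sigma_{n+1}-\sigma_n)^2+\sigma_n\sigma_{n+1}\|g_{n+1}-g_n\|^2\\&\le7\varepsilon_n-3\kappa_n .\end{aligned}$$
Identify $D_j$ with $D_j\times\{0\}$. For $z\in D_{i(n)}$ it follows that
$$\|x_n-z\|^2-\|x_{n+1}-z\|^2\ge8\beta\varepsilon_n-2\kappa_n\ge\beta\|x_{n+1}-x_n\|^2+\varepsilon_n .$$

Put $x_n'=x_n+(x_{n+1}-x_n)/(1-\alpha_n)$. The identity
$$(1-\alpha_n)\big(\|x_n-z\|^2-\|x_n'-z\|^2\big)=\|x_n-z\|^2-\|x_{n+1}-z\|^2-\frac{\alpha_n}{1-\alpha_n}\|x_{n+1}-x_n\|^2$$
now gives
$$\|x_n'-z\|^2\le\|x_n-z\|^2-\varepsilon_n\qquad(z\in D_{i(n)}). \tag{3.6}$$

*The mappings.* The $x_n$ are distinct, because their norms strictly decrease. They have no norm cluster point, because their second components are weakly null and have norm at least $1$. We can therefore choose a locally finite family of disjoint closed balls $O_n$, with centres $x_n$ and radii $\delta_n\le\frac12$ tending to $0$.

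Since the $D_j$ are bounded, (3.6) allows us to require also
$$\|x_n'-z\|^2\le\|x-z\|^2-\varepsilon_n/2\qquad(x\in O_n,\ z\in D_{i(n)}). \tag{3.7}$$
Define the continuous mappings
$$T_jx=P_{D_j}x+\sum_{n:\,i(n)=j}\Big(1-\frac{\|x-x_n\|}{\delta_n}\Big)_+\big(x_n'-P_{D_j}x\big).$$
Then $T_{i(n)}x_n=x_n'$, so (3.5) holds.

Let $i(n)=j$ and $x\in O_n$. Since $d(x,D_j)\ge\frac12$, inequality (3.7) also holds with $P_{D_j}x$ in place of $x_n'$. By convexity it holds with $T_jx$. In particular, $\|x-T_jx\|$ is bounded away from zero on $O_n$. Outside these balls, $T_j=P_{D_j}$. Hence $T_j$ is quasi-nonexpansive and $\operatorname{Fix}(T_j)=D_j$.

Suppose $a_k\rightharpoonup a$ and $a_k-T_ja_k\to0$. Each $O_n$ with $i(n)=j$ contains only finitely many terms $a_k$. After passing to a subsequence, there are two possibilities. Either $d(a_k,D_j)\to0$, or $a_k\in O_{n_k}$ with $i(n_k)=j$ and $n_k\to\infty$. In the first case $a\in D_j$. In the second, $x_{n_k}\rightharpoonup a$, and $a\in D_j$ by Lemma 3.3(b).

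Thus all $T_j$ are admissible. By Lemma 3.2, the solution is unique. □

**Corollary 3.5** *Let $N\ge3$. Statement (i) of Theorem 3.4 fails almost surely for independent, uniformly distributed indices $i(n)$. Moreover, given any $b_n\to\infty$, it fails for some control that uses every index in $[n,n+b_n]$ for all large $n$.*

*Proof* The random control is almost surely repetitive and contains every word $(1^K2^K3^K)^K$. For the second assertion, insert these words sufficiently far apart into the cyclic control. □

In the first assertion, the mappings that cause divergence depend on the realized control.

## 4 Iterative algorithm with four projections

In this section we realize the path of Lemma 3.1 by projections. Two devices come from the counterexamples to norm convergence. One is alternation between a hyperplane and a cone [10]. The other is to approximate prescribed moves by long products, with summable errors [11, 12].

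We identify a Hilbert space $X$ with the hyperplane $X\times\{0\}$ of $X\times\mathbb R$.

**Lemma 4.1** *Let $S_l=\{x\in X:\langle\nu_l,x\rangle\ge0\}$, where $\|\nu_l\|=1$, and let $\eta_l>0$, for $l\geq1$. There are a closed convex cone $C\subseteq X\times\mathbb R$ and positive integers $n_l$ such that*
$$\|(P_XP_C)^{n_l}x-P_{S_l}x\|\le\eta_l$$
*whenever $x\in X$ satisfies*
$$\|x\|\le2\quad\text{and}\quad x,\ P_{S_l}x\in S_1\cap\dots\cap S_{l-1}. \tag{4.1}$$
*The cone $C$ is the epigraph of a nonnegative continuous sublinear function.*

*Proof* Choose successively $\varepsilon_1=1,n_1,\varepsilon_2,n_2,\dots$, with $\varepsilon_l$ positive and decreasing, so that
$$2(1+\varepsilon_l^2)^{-n_l}\le\eta_l/2,\qquad n_l\sqrt{8\varepsilon_{l+1}}\le\eta_l/2 .$$
Put
$$C^l=\{(x,t):t\ge0,\ t+\varepsilon_k\langle\nu_k,x\rangle\ge0\text{ for }k\le l\},\qquad C=\bigcap_lC^l .$$

Let $x$ satisfy (4.1). If $x\in S_l$, it is fixed by $P_XP_{C^l}$. Otherwise take $y\in[x,P_{S_l}x]$. The projection of $(y,0)$ onto the half-space $\{t+\varepsilon_l\langle\nu_l,\cdot\rangle\ge0\}$ is
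$$(y+\mu\varepsilon_l\nu_l,\mu),\qquad \mu=-\frac{\varepsilon_l\langle\nu_l,y\rangle}{1+\varepsilon_l^2}\ge0 .$$
Its first component remains on the segment, and its distance to $P_{S_l}x$ is that of $y$ divided by $1+\varepsilon_l^2$. By (4.1), the projected point belongs to $C^l$, so it equals $P_{C^l}y$. In both cases,
$$\|(P_XP_{C^l})^{n_l}x-P_{S_l}x\|\le\eta_l/2 .$$

For any $y\in X$ with $\|y\|\le2$, we have $\|P_{C^l}y\|\le2$, and hence $P_{C^l}y+(0,2\varepsilon_{l+1})\in C$. Since $0\in C\subseteq C^l$,
$$\|P_Cy-P_{C^l}y\|^2\le d(y,C)^2-d(y,C^l)^2\le8\varepsilon_{l+1}.$$
By nonexpansiveness, replacing $C^l$ by $C$ changes the $n_l$-th iterate by at most $\eta_l/2$. □

**Theorem 4.2** *There are a closed linear hyperplane $C_0$ and closed convex cones $C_1,C_2,C_3$ in $\ell_2$, a point $x_0$, and a sequence $i(n)\in\{0,1,2,3\}$ taking each value infinitely often, such that*
$$x_{n+1}=P_{C_{i(n)}}x_n$$
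*does not converge weakly.*

*Proof* Apply Lemma 3.1 with $N=3$, $M=[3]$, $j_l\equiv l$ and $m_l\equiv l+2\pmod3$. Then $[q_{l-1},q_l]\subseteq D_{j_l}$. Fix $\delta_k\in(0,1/20)$, $k\geq1$, with
$$9\sum_k\sqrt{\delta_k}\le\|q_1\|/8 .$$

*Step 1: the itinerary.* For integers $K_1<K_2<\cdots$ chosen below, let $a_1,a_2,\dots$ be the sequence
$$q_0,q_1,\dots,q_{K_1},\ q_0,q_1,\dots,q_{K_2},\ \dots .$$
Call the passage from $a_k$ to $a_{k+1}$ *phase $k$*. We write $a_{k+1}-a_k=\sum_{j\in J_k}h_{k,j}$ as follows.

- In a forward phase, from $q_{l-1}$ to $q_l$, let $J_k=\{j_l\}$ and $h_{k,j_l}=d_l$.
- In a return phase, from some $q_K$ to $0$, let $J_k=[3]$ and use Lemma 3.2 with $\varepsilon=\delta_k/2$.

In both cases $c_j(h_{k,j})\le\delta_k/2$. We choose the integers $K_1,K_2,\dots$ successively so that
$$\langle h_{k',j},a\rangle\ge-\delta_{k'}/2\qquad\big(k'<k,\ j\in J_{k'}\cap J_k,\ a\in[a_k,a_{k+1}]\big). \tag{4.2}$$

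If phase $k$ is forward, this holds because $[a_k,a_{k+1}]\subseteq D_j$. If it is a return from $q_K$, it suffices to check $a=q_K$. All earlier forward phases have $h_{k',j}=d_l$ with $l\le K$, so (3.1) applies. The earlier return phases contribute finitely many vectors, fixed before $K$ is chosen. Since $q_K\rightharpoonup0$, they satisfy (4.2) for large $K$.

*Step 2: paths on a sphere.* Let $X=E\oplus\ell_2$, and let $e_0,e_1,\dots$ be an orthonormal basis of the second summand. For $k\ge1$ put
$$\sigma_k=\sqrt{1-\|a_k\|^2},\qquad b_k=a_k+e_0,\qquad z_k=b_k+\sigma_ke_k .$$
Thus $\|z_k\|=\sqrt2$. Define
$$U_{k,j}=h_{k,j}+\delta_ke_0+\frac{\sigma_{k+1}}{|J_k|}e_{k+1},\qquad \lambda_k=1-12\delta_k,\qquad b_k'=b_k+\lambda_k\sum_{j\in J_k}U_{k,j}.$$
Then
$$b_k'=(1-\lambda_k)b_k+\lambda_kz_{k+1}+\lambda_k|J_k|\delta_ke_0 .$$
Since $\|b_k\|<\sqrt2-\frac14$ and $\|b_k-z_{k+1}\|\le\frac32$, we obtain $\|b_k'\|<\sqrt2$ and $\|b_k'-z_{k+1}\|\le21\delta_k$.

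Join $b_k$ to $b_k'$ by running $L_k$ times through the edges $\lambda_kU_{k,j}/L_k$, $j\in J_k$. This polygon lies in $e_k^\perp$. For large $L_k$ it is as close as we wish to $[b_k,b_k']$, and so lies in the open ball of radius $\sqrt2$. Lift it to the sphere by
$$b\longmapsto\hat b=b+\sqrt{2-\|b\|^2}\,e_k ,$$
and call the lifted path $\Pi_k$. It starts at $z_k$, and its endpoint satisfies
$$\|\hat b_k'-z_{k+1}\|^2=2\langle z_{k+1}-b_k',z_{k+1}\rangle\le64\delta_k. \tag{4.3}$$

On $\Pi_k$, the $e_0$-coordinate is at least $1$, the $e_k$- and $e_{k+1}$-coordinates are nonnegative, and all other $e$-coordinates vanish. The $E$-component is as close as we wish to $[a_k,a_{k+1}]$. By (4.2), we can fix $L_k$ so large that
$$\langle e_{k'},x\rangle=0,\qquad\langle U_{k',j},x\rangle>0\qquad(x\in\Pi_k,\ 1\le k'<k,\ j\in J_{k'}\cap J_k). \tag{4.4}$$

*Step 3: projections onto half-spaces.* Put $\bar U_{k,j}=U_{k,j}/\|U_{k,j}\|$. An edge in the direction $U_{k,j}$ lifts to a circular arc
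$$x(\theta)=o+\rho(\sin\theta\,\bar U_{k,j}+\cos\theta\,e_k).$$
Here $o\perp\bar U_{k,j},e_k$, we have $0<\rho\le\sqrt2$, and $\theta$ increases through a compact subinterval of $(-\pi/2,\pi/2)$.

For a large integer $Q_k$, put $\theta_r=-\pi/2+r\pi/Q_k$, $0\le r\le Q_k$, and define
$$S_{k,j,r}=\{x:\langle\cos\theta_r\,\bar U_{k,j}-\sin\theta_r\,e_k,\ x\rangle\ge0\}\qquad(j\in J_k).$$
For each fixed $j$, list these half-spaces in the lexicographic order of $(k,r)$.

Suppose $\theta_{r-1}$ and $\theta_r$ both belong to the parameter interval of the arc. The projection of $x=x(\theta_{r-1})$ onto $S_{k,j,r}$ is
$$x^+=o+\cos(\pi/Q_k)\,(x(\theta_r)-o). \tag{4.5}$$
We check (4.1) for this projection. We have $\|x\|=\sqrt2$. The functional defining $S_{k,j,r'}$ takes the value $\rho\sin(\theta-\theta_{r'})$ at $x(\theta)$ and vanishes at $o$. Hence $x,x^+\in S_{k,j,r'}$ for $r'<r$.

Now let $k'<k$ and $j\in J_{k'}$. Both $x$ and $x^+$ are orthogonal to $e_{k'}$. By (4.4), (4.5) and the compactness of $\Pi_k$, both have positive inner product with $U_{k',j}$ when $Q_k$ is large. They therefore lie in every $S_{k',j,r'}$. This verifies (4.1).

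We can thus follow each arc by the projections (4.5) and some small jumps. There is a jump of length $O(Q_k^{-2})$ from $x^+$ to $x(\theta_r)$ after each projection, and a jump of length $O(Q_k^{-1})$ at each end of the arc. Their total length is $O(Q_k^{-1})$ per arc.

The path $\Pi_k$ consists of finitely many arcs. In view of (4.3), we can fix $Q_k$ so large that the following holds. One passes from $z_k$ to $z_{k+1}$ by finitely many projections satisfying (4.1), at least one on each arc, and by jumps of total length at most $9\sqrt{\delta_k}$.

*Step 4: the four sets.* Let $C_0=X\subseteq X\times\mathbb R\cong\ell_2$. For $j=1,2,3$, apply Lemma 4.1 to the $j$-th list of half-spaces to obtain $C_j$. Each half-space is used only finitely often in Step 3. We can therefore choose the tolerances so that their sum over all uses is at most $\|q_1\|/8$.

Start from $x_0=z_1$. Replace each projection in Step 3 by the corresponding power of $P_{C_0}P_{C_j}$, and omit the jumps. The resulting product uses all four sets infinitely often.

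All the mappings are nonexpansive, so the errors and the omitted jumps at most add up. At the beginning of phase $k$, the iterate is therefore within $\|q_1\|/4$ of $z_k$.

Finally, $\langle z_k,q_1\rangle=\langle a_k,q_1\rangle$ equals each of $0$ and $\|q_1\|^2$ infinitely often. Consequently
$$\liminf_n\langle x_n,q_1\rangle\le\tfrac14\|q_1\|^2<\tfrac34\|q_1\|^2\le\limsup_n\langle x_n,q_1\rangle .$$
Thus $\{x_n\}$ has no weak limit. □

By the theorem of Dye and Reich [7] quoted in Section 1, no such example exists with three closed convex sets having a common point.

**Corollary 4.3** *There are three firmly nonexpansive mappings on $\ell_2$ with a common fixed point, and a repetitive control, whose product has an orbit with no weak limit. Consequently, for $N=3$ and $\alpha_n=\frac12$, Algorithm 2.1 can fail to converge weakly on a consistent MSSEP with single-valued nonexpansive mappings.*

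*Proof* In Theorem 4.2, $C_j$ is the epigraph of a continuous sublinear function $f_j\ge0$, for $j=1,2,3$. For $x\in X$, the point $T_jx=P_XP_{C_j}x$ minimizes $\|y-x\|^2+f_j(y)^2$ over $y\in X$. Thus $T_j$ is the proximal mapping of $f_j^2/2$. It is firmly nonexpansive and fixes $0$.

Step 4 above gives a weakly divergent product of $T_1,T_2,T_3$. For the last assertion, use the nonexpansive mappings $2T_j-I$ in (3.5) with $\alpha_n=\frac12$. □

Nonexpansive mappings with a fixed point are admissible, so Corollary 2.4 shows that three mappings cannot be replaced by two.
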